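\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,times,fullpage}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{pLLL}{Product LLL}
\newtheorem*{hyper}{Hypercontractivity}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cone}{\mathrm{cone}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Local Lemma from Log-Sobolev Inequalities for Local Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the Lov\'asz Local Lemma holds, with little loss, when independence is replaced by a log-Sobolev inequality. Let $\mu$ be a measure on a finite set of assignments to variables. Suppose that $\mu$ is reversible for a continuous-time Markov chain that satisfies a log-Sobolev inequality with constant $\kappa$ and is \emph{local}: each variable takes part in moves at total rate at most $1$, where a move is weighted by its distortion of $\mu$ and exponentially in its size. If every bad event depends on at most $k$ variables, every variable affects at most $d$ bad events, and every bad event has probability at most $c(\kappa)/(kd\ln^{3\kappa}(8kd))$, then with positive probability none occurs. Up to the logarithmic factor this is the best possible criterion even for product measures. We also prove an asymmetric version. No decay of correlations is assumed. The result applies to marginally bounded, spectrally independent spin systems of bounded degree, to high-temperature Ising models with summable interactions of any range, and to certain measures with a global hard constraint. For chains of bounded degree, and probabilities at most $c(kd)^{-1-\eps}$, we give a polynomial-time algorithm that starts from a sample of $\mu$. We also show that a spectral gap cannot replace the log-Sobolev inequality.
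\end{abstract}

\section{Introduction}

Let $V$ be a set of $n$ variables, let $\Omega$ be a finite set of assignments to them, called \emph{states}, and let $\mu$ be a probability measure that is positive on $\Omega$. The set $\Omega$ need not be a Cartesian product. We are given \emph{flaws} $f_1,\ldots,f_m\subseteq\Omega$, where membership in $f_i$ is determined by a non-empty set of variables $V_i$, and we seek a \emph{flawless} state, one that belongs to no $f_i$. For independent variables, the Lov\'asz Local Lemma (LLL)~\cite{EL} provides such a state under a condition that involves neither $n$ nor $m$. One of its standard forms is the following.

\begin{pLLL}
Let $\mu$ be a product measure and let $\psi>0$. If for every $v\in V$,
\begin{equation}\label{eq:product}
\sum_{i:\,v\in V_i}\mu(f_i)\,(1+\psi)^{|V_i|}\le\psi \enspace,
\end{equation}
then the flawless states have measure at least $(1+\psi)^{-n}$.
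\end{pLLL}

In particular, if each flaw has at most $k$ variables, each variable belongs to at most $d$ flaws, and $\mu(f_i)\le p$, then $\mathrm{e}pkd\le1$ suffices. Moser and Tardos~\cite{MT} made the lemma algorithmic.

Many natural measures, such as Gibbs distributions and uniform measures on constrained sets, correlate every variable with every other. The Lopsided LLL~\cite{ES}, and the resampling oracles of Harvey and Vondr\'ak~\cite{HV} that make it algorithmic, tolerate correlations between distant flaws only when they have the favorable sign. Achlioptas, Iliopoulos and Kolmogorov~\cite{AIK} introduced \emph{measure distortion} in order to cope with long-range correlations of either sign. In their criterion the probability of a flaw is replaced by a \emph{charge}, which records how much the procedure that addresses the flaw can inflate the measure of a state. Charges were later recognized as operator norms~\cite{AIS}. Iliopoulos and Sinclair~\cite{IS} combined them with decay of correlations to make constructive Kahn's use of the LLL with hard-core measures on matchings~\cite{Kahn}.

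A charge, however, is a maximum over all states. If we address $f_i$ by redrawing a set of variables containing $V_i$ from its conditional distribution, then the charge is the probability of $f_i$ under the \emph{worst} assignment to the other variables. This can be close to $1$ for very tame measures. In the Curie--Weiss model at inverse temperature $\beta<1$, the event that $k$ given spins have average at least $\frac12\tanh\beta$ has probability $\mathrm{e}^{-\Omega(k)}$. Yet it is almost certain when all spins outside a bounded set are positive. So charges leave open the question that motivated them:
\begin{quote}
\emph{For which correlated measures does the local lemma hold with the actual probabilities of the flaws, and with only shared variables counted as dependencies?}
\end{quote}

We prove that it holds, up to a polylogarithmic factor in $kd$, for every measure that is reversible for a local Markov chain with a bounded log-Sobolev constant. The hypothesis concerns $\mu$ alone, and not its conditional measures. It allows the moves of the chain to distort $\mu$, and it allows each variable to interact with all others, provided the total rate is bounded. Log-Sobolev inequalities have been established for many models in order to bound mixing times. Each one that concerns a local chain, and has a bounded constant, now yields a local lemma for arbitrary flaws.

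The proof does not repair flaws one at a time. Run the chain for a time $T$ from a fixed state. Its random choices are independent, so a local lemma can steer them to a flawless outcome, unless the starting state makes some flaw too likely. We regard such a defect of the starting state as a new flaw. The new flaws involve more variables than the old ones, but hypercontractivity makes them far less likely. Repeating the construction further and further into the past, we reach flaws so unlikely that a sample of $\mu$ has none. From that sample the chain can be steered, one time interval after another, to a flawless state.

\section{Statement of Results}

Theorem~\ref{thm:main} is our general local lemma, and Corollary~\ref{cor:sym} is its symmetric form. Theorem~\ref{thm:alg} gives an algorithm for chains of bounded degree. Theorem~\ref{thm:gap} shows that a spectral gap does not suffice. Concrete models are treated in Section~\ref{sec:app}.

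\subsection{Setup}

A \emph{move} $\alpha$ consists of a non-empty set $S_\alpha\subseteq V$, a rate $r_\alpha>0$, and a Markov kernel $K_\alpha$ on $\Omega$. The kernel changes only variables in $S_\alpha$, and the law of their new values depends only on their old values. In the spirit of~\cite{AIK}, the \emph{distortion} of the move is
\[
\beta_\alpha=\max_{\tau\in\Omega}\frac1{\mu(\tau)}\sum_{\sigma\in\Omega}\mu(\sigma)K_\alpha(\sigma,\tau)\ge1\enspace.
\]
A finite set of moves defines a continuous-time chain with generator $\Gen=\sum_\alpha r_\alpha(K_\alpha-I)$ and semigroup $P_t=\mathrm{e}^{t\Gen}$.

\begin{definition}
The chain is a \emph{local chain for $\mu$} if $\Gen$ is reversible with respect to $\mu$ and, for every $v\in V$,
\begin{equation}\label{eq:local}
\sum_{\alpha:\,v\in S_\alpha}r_\alpha\,\beta_\alpha\,3^{|S_\alpha|}\le1\enspace.
\end{equation}
It has \emph{degree at most $D$} if each variable shares a move with at most $D$ other variables.
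\end{definition}

Write $\Dir(\varphi)=-\mu(\varphi\,\Gen\varphi)$ and $\Ent(\varphi)=\mu(\varphi\ln\varphi)-\mu(\varphi)\ln\mu(\varphi)$.

\begin{definition}
The chain satisfies $\mathrm{LSI}(\kappa)$, where $\kappa>0$, if $\Ent(\varphi^2)\le\kappa\,\Dir(\varphi)$ for all $\varphi:\Omega\to\mathbb{R}$.
\end{definition}

The right side of~\eqref{eq:local} only fixes the unit of time. If the sums are at most $\lambda$, we divide all rates by $\lambda$, which multiplies $\kappa$ by $\lambda$.

\subsection{A General Theorem}

\begin{theorem}[Main result]\label{thm:main}
Suppose that $\mu$ has a local chain satisfying $\mathrm{LSI}(\kappa)$. Let $0<\eps<1$ and $0<\psi\le1$. If for every $v\in V$,
\begin{equation}\label{eq:main}
\sum_{i:\,v\in V_i}\mu(f_i)^{1-\eps}\,(1+\psi)^{|V_i|}\le10^{-5}\,(\eps/2)^{3\kappa}\,\psi^{1+\eps}\enspace,
\end{equation}
then the flawless states have measure at least $(1+\psi)^{-n}$.
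\end{theorem}

Thus the conclusion of the Product LLL is retained. Its hypothesis changes by an arbitrarily small amount in two exponents, and by a factor that depends only on $\eps$ and $\kappa$.

Say that the flaws have \emph{parameters $(k,d,p)$} if $|V_i|\le k$ and $\mu(f_i)\le p$ for all $i$, and each variable lies in at most $d$ of the sets $V_i$.

\begin{corollary}\label{cor:sym}
For every $\kappa$ there is $c(\kappa)>0$ with the following property. If $\mu$ has a local chain satisfying $\mathrm{LSI}(\kappa)$, and the flaws have parameters $(k,d,p)$ with
\[
p\,kd\,\ln^{3\kappa}(8kd)\le c(\kappa)\enspace,
\]
then $\Omega$ contains a flawless state.
\end{corollary}

The factor $kd$ is needed already for the uniform measure on $\{0,1\}^n$, since there are unsatisfiable $k$-CNF formulas with $pkd=O(1)$~\cite{GST}. We do not know whether the logarithmic factor is needed.

\subsection{An Algorithm for Chains of Bounded Degree}

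We count sampling from a standard distribution, executing a move, and testing for a flaw as single steps.

\begin{theorem}\label{thm:alg}
For all $\kappa$, $D$ and $0<\eps\le1$ there is $c>0$ with the following property. Suppose that $\mu$ has a local chain of degree at most $D$ satisfying $\mathrm{LSI}(\kappa)$, and that the flaws have parameters $(k,d,p)$ with $p\le c\,(kd)^{-1-\eps}$. Then a randomized algorithm, given the moves and one sample of $\mu$, finds a flawless state with probability at least $1/2$. For fixed $\kappa,D,\eps$, its number of steps is polynomial in $n$, $m$ and the number of moves.
\end{theorem}

For chains of unbounded degree we prove only existence.

\subsection{The Role of the Log-Sobolev Inequality}

A chain has spectral gap at least $\gamma$ if $\Dir(\varphi)\ge\gamma\,\mathrm{Var}_\mu(\varphi)$ for all $\varphi$. This weaker form of fast relaxation gives no criterion of the above kind, even when no two flaws share a variable.

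\begin{theorem}\label{thm:gap}
There are absolute constants $\gamma>0$ and $D$ such that for every $0<p\le1/2$ there is a measure $\mu$ with a local chain of degree at most $D$ and spectral gap at least $\gamma$, and there are flaws with parameters $(O(\log(1/p)),1,p)$, for which no state is flawless.
\end{theorem}

\subsection{Comparison with Earlier Methods}

The criteria of~\cite{AIK,AIS} apply to an arbitrary focused algorithm and bound its running time. Ours applies to arbitrary flaws, given a chain that knows nothing about them, and it does not assert that any focused algorithm converges. On $\mathbb{Z}^d$, a log-Sobolev inequality that is uniform in the region and the boundary condition is equivalent to strong spatial mixing~\cite{SZ}, so there one can also argue by decay of correlations, as in~\cite{Kahn,IS}. No such equivalence holds on general graphs, and Section~\ref{sec:app} includes models whose worst-case correlations do not decay.

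We borrow several ideas. Treating a large conditional probability as a new bad event goes back to Beck~\cite{Beck}. Backward dependence sets of a Markov chain were used together with log-Sobolev inequalities by Lubetzky and Sly~\cite{LS} to prove cutoff. Our weighted flaws resemble the fractional hitting sets of Harris and Srinivasan~\cite{HS}, and the induction in Lemma~\ref{lem:steer} is a variant of the usual proof of the LLL, in the style of Rosenfeld~\cite{Ros}. To our knowledge, the iteration into the past, and the extension of hypercontractivity to families of local functions in Lemma~\ref{lem:pull}, are new.

\section{Transporting Flaws Along Trajectories}

Throughout, we fix a local chain satisfying $\mathrm{LSI}(\kappa)$, and $\|\cdot\|_a$ is the norm of $L^a(\mu)$. We write $U+v$ for $U\cup\{v\}$ and $U-v$ for $U\setminus\{v\}$. The log-Sobolev inequality enters through Gross's theorem.

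\begin{hyper}[\cite{Gross}; see also~\cite{DSC}]
If $a>1$, $t\ge0$ and $1\le b\le1+(a-1)\mathrm{e}^{4t/\kappa}$, then $\|P_t\varphi\|_b\le\|\varphi\|_a$ for all $\varphi$.
\end{hyper}

For a single move, Jensen's inequality gives $\|K_\alpha\varphi\|_a^a\le\mu(K_\alpha|\varphi|^a)\le\beta_\alpha\|\varphi\|_a^a$, and hence
\begin{equation}\label{eq:move}
\|K_\alpha\varphi\|_a\le\beta_\alpha\|\varphi\|_a\enspace.
\end{equation}

\subsection{Cones and Penalties}

We construct the chain $(X_t)$ in the usual way. Each move $\alpha$ \emph{rings} at the times of an independent Poisson process of rate $r_\alpha$. Each ring carries an independent random seed, which together with the old values on $S_\alpha$ determines the new ones. We say that a ring of $\alpha$ is contained in, or disjoint from, a set of variables if $S_\alpha$ is. We write $\E_\sigma$ and $\Pr_\sigma$ when $X_0=\sigma$.

Let $C*S=C\cup S$ if $C\cap S\ne\emptyset$, and $C*S=C$ otherwise. To obtain $\cone_t(C)$, start with $C$ and go through the rings in $[0,t]$ from last to first, replacing the current set $C'$ by $C'*S_\alpha$ at each ring of $\alpha$. The ring is \emph{used} if $S_\alpha$ meets $C'$. The following is immediate from the definition.
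\begin{enumerate}[label=($\star$)]
\item Used rings are contained in $\cone_t(C)$. The values of $X_t$ on $C$ are determined by the used rings and the values of $X_0$ on $\cone_t(C)$. Neither the cone nor the values of $X_t$ on $C$ change if we delete an unused ring, or insert a ring disjoint from the cone.
\end{enumerate}

Since the conditional probability of a flaw is not an indicator function, we need a more flexible object than a flaw.

\begin{definition}
A \emph{penalty system} $h$ assigns to each pair $u\in C\subseteq V$ a function $h_{u,C}:\Omega\to[0,\infty)$ that depends only on the variables in $C$. A state $\sigma$ \emph{clears} $h$ if $\sum_{C\ni u}h_{u,C}(\sigma)<1$ for every $u\in V$. We put $h_C=\sum_{u\in C}h_{u,C}$.
\end{definition}

The \emph{pullback} of $h$ by time $t$ is the family $h^t=(h^t_B)_{B\subseteq V}$ given by
\[
h^t_B(\sigma)=\sum_C\E_\sigma\big[h_C(X_t)\,\one\{\cone_t(C)=B\}\big]\enspace.
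\]
By ($\star$), $h^t_B$ depends only on the variables in $B$.

\subsection{Steering the Chain}

Our first lemma is a local lemma for the randomness of the chain. The measure $\mu$ plays no part in it.

\begin{lemma}\label{lem:steer}
Let $h$ be a penalty system, let $T,\delta>0$, and let $\sigma$ be a state such that for every $v\in V$,
\begin{equation}\label{eq:steer}
\sum_{B\ni v}(1+\delta)^{|B|}\,h^T_B(\sigma)\le\delta\enspace.
\end{equation}
Then $\Pr_\sigma[X_T\text{ clears }h]\ge(1+\delta)^{-n}$.
\end{lemma}

\begin{proof}
For $u\in V$ and $B,R\subseteq V$ define
\[
Y_{u,B}=\sum_{C\ni u}h_{u,C}(X_T)\,\one\{\cone_T(C)=B\}\enspace,\qquad
\Phi_R=\prod_{u\in V}\Big(1-\sum_{B\subseteq R}Y_{u,B}\Big)_+\enspace,
\]
where $x_+=\max\{x,0\}$, and let $Z(R)=\E_\sigma\Phi_R$. Note that $Y_{u,B}=0$ unless $u\in B$, and that $\sum_u\E_\sigma Y_{u,B}=h^T_B(\sigma)$. We first show that for $B\subseteq R$,
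\begin{equation}\label{eq:harris}
\E_\sigma[Y_{u,B}\,\Phi_{R\setminus B}]\le\E_\sigma[Y_{u,B}]\;Z(R\setminus B)\enspace.
\end{equation}
Split the rings into three independent groups: those contained in $B$, those contained in $R\setminus B$, and the rest. By ($\star$), $Y_{u,B}$ does not depend on the second group, and it can only increase when a ring of the third group is deleted. Likewise, if $B'\subseteq R\setminus B$, then $Y_{u',B'}$ does not depend on the first group and can only increase when a ring of the third group is deleted. Hence, given the first two groups, $Y_{u,B}$ is a decreasing and $\Phi_{R\setminus B}$ an increasing function of the third. By the Harris--FKG inequality for Poisson processes~\cite{LP}, their conditional covariance is at most $0$. Their conditional expectations depend only on the first and only on the second group, respectively, and so are independent. This proves~\eqref{eq:harris}.

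We now prove by induction on $|R|$ that $Z(R-v)\le(1+\delta)Z(R)$ for all $v\in R$. For numbers $0\le x_u\le y_u$ we have $\prod_u y_u-\prod_u x_u\le\sum_u(y_u-x_u)\prod_{u'\ne u}y_{u'}$. Therefore
\[
\Phi_{R-v}-\Phi_R\le\sum_{B:\,v\in B\subseteq R}\;\sum_{u\in B}Y_{u,B}\prod_{u'\ne u}\Big(1-\sum_{B'\subseteq R-v}Y_{u',B'}\Big)_+
\le\sum_{B:\,v\in B\subseteq R}\;\sum_{u\in B}Y_{u,B}\,\Phi_{R\setminus B}\enspace.
\]
The second inequality holds because $R\setminus B\subseteq R-v$, and because the factor of $\Phi_{R\setminus B}$ indexed by $u\in B$ equals $1$. The inductive hypothesis gives $Z(R\setminus B)\le(1+\delta)^{|B|-1}Z(R-v)$. So, by~\eqref{eq:harris} and~\eqref{eq:steer},
\[
Z(R-v)-Z(R)\le Z(R-v)\sum_{B\ni v}(1+\delta)^{|B|-1}h^T_B(\sigma)\le\frac{\delta}{1+\delta}\,Z(R-v)\enspace,
\]
which completes the induction. Finally, $Z(\emptyset)=1$ and $\Phi_V\le\one\{X_T\text{ clears }h\}$.
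\end{proof}

\subsection{Hypercontractivity for Families}

For a family $h=(h_C)_{C\subseteq V}$ of non-negative functions, let
\[
H_U=\sum_{C\supseteq U}h_C\enspace,\qquad
\|h\|_{a,\psi}=\max_{v\in V}\sum_{U\ni v}\psi^{|U|-1}\,\|H_U\|_a\enspace.
\]
We always use the corresponding capital letter for these sums. We take norms of the $H_U$, and not of the $h_C$, because fixing a cone exactly conditions on the absence of rings. The sums evolve under the full generator, with a source term, and hypercontractivity applies to them.

\begin{lemma}\label{lem:pull}
Let $a>1$, $0<\psi\le1$ and $a(t)=1+(a-1)\mathrm{e}^{4t/\kappa}$. For every penalty system $h$ and all $t\ge0$,
\[
\|h^t\|_{a(t),\,\psi\mathrm{e}^{-t}}\le\mathrm{e}^{2t}\,\|h\|_{a,\psi}\enspace.
\]
\end{lemma}

\begin{proof}
Conditioning on the rings in a short initial interval gives the backward equation
\[
\partial_th^t_B=\sum_\alpha r_\alpha\Big(\sum_{C:\,C*S_\alpha=B}K_\alpha h^t_C-h^t_B\Big)\enspace.
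\]
Sum this over $B\supseteq U$. The sets $C\supseteq U$ contribute $K_\alpha H^t_U$. If $C\not\supseteq U$ but $C*S_\alpha\supseteq U$, then $S_\alpha$ meets $U$, and $C$ contains $U\setminus S_\alpha$ as well as some $w\in S_\alpha$. Hence
\[
\partial_tH^t_U=\Gen H^t_U+F^t_U\enspace,\qquad
0\le F^t_U\le\sum_{\alpha:\,S_\alpha\cap U\ne\emptyset}r_\alpha\sum_{w\in S_\alpha}K_\alpha H^t_{(U\setminus S_\alpha)+w}\enspace.
\]
For $t<t'$ we thus have $H^{t'}_U=P_{t'-t}H^t_U+\int_t^{t'}P_{t'-s}F^s_U\,ds$. Put $m_U(t)=\|H^t_U\|_{a(t)}$, which is continuous in $t$. By hypercontractivity, $m_U(t')\le m_U(t)+\int_t^{t'}\|F^s_U\|_{a(s)}\,ds$. With~\eqref{eq:move}, this bounds the upper right derivative:
\[
\partial^+m_U\le\sum_{\alpha:\,S_\alpha\cap U\ne\emptyset}r_\alpha\beta_\alpha\sum_{w\in S_\alpha}m_{(U\setminus S_\alpha)+w}\enspace.
\]
Let $y=\psi\mathrm{e}^{-t}$, $N_v=\sum_{U\ni v}y^{|U|}m_U$ and $N=\max_vN_v$. Then
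\begin{equation}\label{eq:deriv}
\partial^+N_v\le-\sum_{U\ni v}|U|\,y^{|U|}m_U+\sum_\alpha r_\alpha\beta_\alpha\sum_{w\in S_\alpha}\;\sum_{U\ni v:\,U\cap S_\alpha\ne\emptyset}y^{|U|}\,m_{(U\setminus S_\alpha)+w}\enspace.
\end{equation}
Given $\alpha$ and $w$, the set $U$ is determined by $W=(U\setminus S_\alpha)+w$ and $U\cap S_\alpha$. Moreover $|U|\ge|W|$, so $y^{|U|}\le y^{|W|}$.

If $v\notin S_\alpha$, then $v\in W$. By~\eqref{eq:local}, these moves contribute at most
\[
\sum_{W\ni v}y^{|W|}m_W\sum_{w\in W}\;\sum_{\alpha:\,w\in S_\alpha}r_\alpha\beta_\alpha2^{|S_\alpha|}\le\sum_{W\ni v}|W|\,y^{|W|}m_W\enspace,
\]
which is cancelled by the first term of~\eqref{eq:deriv}. If $v\in S_\alpha$, there are $2^{|S_\alpha|-1}$ choices for $U\cap S_\alpha$. Since $s2^{s-1}\le3^s$, these moves contribute at most
\[
\sum_{\alpha:\,v\in S_\alpha}r_\alpha\beta_\alpha2^{|S_\alpha|-1}\sum_{w\in S_\alpha}N_w\le N\enspace.
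\]
So $\partial^+N_v\le N$ for every $v$, and Gr\"onwall's inequality gives $N(t)\le\mathrm{e}^tN(0)$. Dividing by $\psi\mathrm{e}^{-t}$ proves the lemma.
\end{proof}

\subsection{The Derived System}

We now express condition~\eqref{eq:steer} as a new penalty system, raising it to a power in order to exploit the higher moments supplied by Lemma~\ref{lem:pull}.

\begin{lemma}\label{lem:derive}
Let $h$ be a penalty system, let $T>0$, $0<\delta\le1$ and $a\ge1$, and let $b\ge1$ be an integer. There is a penalty system $\hat h$ such that
\begin{align}
\mu(\sigma\text{ clears }h)&\ge(1+\delta)^{-n}\,\mu(\sigma\text{ clears }\hat h)\enspace,\label{eq:clear}\\
\|\hat h\|_{a,\delta}&\le\frac b\delta\Big(\frac4\delta\,\|h^T\|_{ab,\,5\delta}\Big)^b\enspace.\label{eq:power}
\end{align}
\end{lemma}

\begin{proof}
Let $g_B=\delta^{-1}(1+\delta)^{|B|}h^T_B$, and define
\[
\hat h_{u,C}=\sum_{\substack{B_1,\ldots,B_b\ni u\\B_1\cup\cdots\cup B_b=C}}g_{B_1}\cdots g_{B_b}\enspace.
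\]
This function depends only on the variables in $C$, and $\sum_{C\ni u}\hat h_{u,C}=(\sum_{B\ni u}g_B)^b$. So every state that clears $\hat h$ satisfies~\eqref{eq:steer}. If $X_0$ has law $\mu$, then so does $X_T$, and~\eqref{eq:clear} follows from Lemma~\ref{lem:steer}.

To prove~\eqref{eq:power} we first bound $g$. Expanding $(1+\delta)^{|B\setminus U|}$ gives
\[
G_U=\delta^{-1}(1+\delta)^{|U|}\sum_{W\supseteq U}\delta^{|W\setminus U|}H^T_W\enspace.
\]
For $v\in W$ we have
\[
\sum_{U:\,v\in U\subseteq W}(2\delta)^{|U|-1}(1+\delta)^{|U|}\delta^{|W\setminus U|}=(1+\delta)(3\delta+2\delta^2)^{|W|-1}\le2\,(5\delta)^{|W|-1}\enspace.
\]
Consequently $Q:=\|g\|_{ab,\,2\delta}\le(2/\delta)\,\|h^T\|_{ab,\,5\delta}$.

If $B_1\cup\cdots\cup B_b\supseteq U$, then $U$ has an ordered partition into possibly empty parts $U_j\subseteq B_j$. By H\"older's inequality, therefore,
\[
\|\hat H_U\|_a\le\sum_{u\in V}\;\sum_{U=U_1\sqcup\cdots\sqcup U_b}\;\prod_{j=1}^b\|G_{U_j+u}\|_{ab}\enspace.
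\]
Multiply by $\delta^{|U|-1}$ and sum over $U\ni v$. At the cost of a factor $b$ we may assume that $v\in U_1$, so
\[
\sum_{U\ni v}\delta^{|U|-1}\|\hat H_U\|_a\le b\sum_{u\in V}\sum_{U_1\ni v}\delta^{|U_1|-1}\|G_{U_1+u}\|_{ab}\Big(\sum_{U'\subseteq V}\delta^{|U'|}\|G_{U'+u}\|_{ab}\Big)^{b-1}\enspace.
\]
Each $W\ni u$ equals $U'+u$ for exactly two sets $U'$, so the sum in parentheses is at most $2Q$. Each $W\ni v$ equals $U_1+u$ for at most $2|W|\le2^{|W|}$ pairs $(u,U_1)$, each with coefficient at most $\delta^{|W|-2}$. So the remaining double sum is at most $2Q/\delta$. Thus $\|\hat h\|_{a,\delta}\le(b/\delta)(2Q)^b$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Set
\[
a=\frac1{1-\eps}\enspace,\qquad b=\lceil3/\eps\rceil\enspace,\qquad T=\frac\kappa2\ln\frac2\eps\enspace,\qquad M=5\mathrm{e}^T\enspace,\qquad\psi_j=\psi M^{-j}\enspace.
\]
Since $a-1=a\eps$ and $b\le4/\eps$, we have $a(T)=1+4a/\eps\ge ab$.

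Choose a variable $u_i\in V_i$ for each flaw, and let $h^{(0)}_{u,C}$ be the sum of the indicators of the flaws $f_i$ with $(u_i,V_i)=(u,C)$. A state clears $h^{(0)}$ exactly when it is flawless. Let $h^{(j+1)}$ be the system that Lemma~\ref{lem:derive} derives from $h^{(j)}$ with $\delta=\psi_{j+1}$, and put
\[
N_j=\|h^{(j)}\|_{a,\psi_j}\enspace,\qquad\rho_j=2M^6N_j\,\psi_j^{-1-\eps}\enspace.
\]
By the triangle inequality,
\[
N_0\le\max_v\sum_{i:\,v\in V_i}\mu(f_i)^{1-\eps}(1+\psi)^{|V_i|-1}\enspace.
\]
As $2M^6=31250\,(2/\eps)^{3\kappa}$, hypothesis~\eqref{eq:main} gives $\rho_0\le1/3$.

Since $5\psi_{j+1}=\psi_j\mathrm{e}^{-T}$ and $4\mathrm{e}^{2T}\le M^2$, Lemmas~\ref{lem:pull} and~\ref{lem:derive} yield
\[
N_{j+1}\le\frac{bM}{\psi_j}\Big(\frac{4M\mathrm{e}^{2T}N_j}{\psi_j}\Big)^b\le\frac{bM}{\psi_j}\Big(\frac{\rho_j\psi_j^\eps}{2M^3}\Big)^b\enspace.
\]
Using $b\ge3$, $\eps b\ge3$ and $2b\le2^b$, we obtain
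\[
\rho_{j+1}\le\frac{2M^8}{\psi_j^2}\,N_{j+1}\le\frac{2bM^9}{\psi_j^3}\Big(\frac{\rho_j\psi_j^\eps}{2M^3}\Big)^b\le\rho_j^b\enspace.
\]
Hence $N_j\le\rho_j\to0$. By Markov's inequality, the states that do not clear $h^{(j)}$ have measure at most $\sum_u\mu(H^{(j)}_{\{u\}})\le nN_j$, which tends to $0$. Applying~\eqref{eq:clear} repeatedly and passing to the limit, we find that the flawless states have measure at least
\[
\prod_{j\ge1}(1+\psi_j)^{-n}\ge\exp\Big(-n\psi\sum_{j\ge1}5^{-j}\Big)=\mathrm{e}^{-n\psi/4}\ge(1+\psi)^{-n}\enspace.
\]
This proves Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Let $\ell=\ln(8kd)\ge2$, $\eps=1/\ell$ and $\psi=1/k$, and assume $c=c(\kappa)\le1$. We have $(1+\psi)^k\le\mathrm{e}$, $(kd)^\eps\le\mathrm{e}$ and $\ell^\eps\le2$. So the left side of~\eqref{eq:main} is at most
\[
\mathrm{e}\,d\,\Big(\frac c{kd\,\ell^{3\kappa}}\Big)^{1-\eps}\le\frac{\mathrm{e}^2\,2^{3\kappa}\sqrt c}{k\,\ell^{3\kappa}}\enspace,
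\]
while the right side is at least $10^{-5}(2\ell)^{-3\kappa}/(\mathrm{e}k)$. It suffices to take $\sqrt c=10^{-5}\mathrm{e}^{-3}4^{-3\kappa}$.
\end{proof}

\section{Proof of Theorems~\ref{thm:alg} and~\ref{thm:gap}}

When the degree is bounded we can confine cones to fixed balls, replace penalties by Monte Carlo tests, and steer with the Moser--Tardos algorithm. We use the following special case of the results of~\cite{MT} and of Haeupler, Saha and Srinivasan~\cite{HSS}, obtained by giving every event the LLL weight $2\theta$.

\begin{lemma}[\cite{MT,HSS}]\label{lem:mt}
Consider $m$ bad events, each determined by a specified set of independent random variables. Suppose that each has probability at most $\theta$ and shares variables with at most $1/(4\theta)$ bad events, itself included. Then the Moser--Tardos algorithm avoids them all after at most $m$ resamplings in expectation. Any event $A$ determined by the variables of a single bad event holds in the output with probability at most $2\Pr[A]$.
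\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\emph{Parameters.} We may assume that $D\ge1$. Let $\eta=\eps/7$ and $a=1+\eta$, so that $a^3\le1+\eps$. Let $b=9/\eta$, and choose $T=T(\kappa,\eps)$ such that $\|P_T\varphi\|_b\le\|\varphi\|_a$ for all $\varphi$. For a positive integer $r_0$, let $r$ be the least integer with $r\ge r_0$ and $(D+1)^{4r}\ge(kd)^\eta$, and put
\[
\Delta=32\,kd\,(D+1)^{4r}\enspace,\qquad\Delta_j=\Delta^{2^j}\enspace.
\]
Then $\ln\Delta\le C_1r$, where $C_1$ depends only on $D$ and $\eta$. So we can fix $r_0=r_0(\kappa,D,\eps)$ such that $(\mathrm{e}T/r)^r\le\Delta^{-2}$. Then $\Delta\le C_2(kd)^a$ with $C_2=C_2(\kappa,D,\eps)$, and for $c=C_2^{-a^2}$ the hypothesis gives $p\le\Delta^{-a^2}$.

Let $J\ge0$ be least with $\Delta_J\ge8m$. If $J=0$, the sample is flawless with probability at least $7/8$, so assume $J\ge1$. Let $L=\lceil18\ln(8m)\rceil$, so that $\mathrm{e}^{-L/2}\le(8m)^{-9}\le\Delta_j^{-9}$ for all $j<J$.

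\emph{Tests and trials.} Join two variables if they share a move, and let $U_{i,j}$ be the set of variables within distance $(2^j-1)r$ of $V_i$. For each flaw $f_i$ we define randomized procedures as follows. The $j$-test reads only the variables in $U_{i,j}$.
\begin{itemize}
\item The \emph{$0$-test} rejects a state if it lies in $f_i$.
\item A \emph{$j$-trial} from $\sigma$ draws the rings in $[0,T]$ of all moves that meet $U_{i,j+1}$. It fails if $\cone_T(U_{i,j})\not\subseteq U_{i,j+1}$. Otherwise it computes $X_T$ on $U_{i,j}$, starting from $\sigma$, and fails if the $j$-test rejects the result.
\item The \emph{$(j+1)$-test} runs $L\Delta_j$ independent $j$-trials from the given state, and rejects if at least $4L$ fail.
\end{itemize}
Let $q_{i,j}(\sigma)$ be the probability that a $j$-trial from $\sigma$ fails, and $\varphi_{i,j}(\sigma)$ the probability that the $j$-test rejects $\sigma$. By Chernoff's bounds,
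\begin{equation}\label{eq:test}
q_{i,j}(\sigma)\le\frac2{\Delta_j}\;\Rightarrow\;\varphi_{i,j+1}(\sigma)\le\mathrm{e}^{-L/2}\enspace,\qquad
q_{i,j}(\sigma)>\frac8{\Delta_j}\;\Rightarrow\;\varphi_{i,j+1}(\sigma)\ge1-\mathrm{e}^{-L/2}\enspace.
\end{equation}
If the cone leaves $U_{i,j+1}$, then there are $s=2^jr$ rings at decreasing times, the first meeting $U_{i,j}$ and each later one meeting its predecessor. By~\eqref{eq:local}, the expected number of such sequences is at most $|U_{i,j}|T^s/s!\le\Delta_j(\mathrm{e}T/r)^s\le1/\Delta_j$. Therefore $q_{i,j}\le P_T\varphi_{i,j}+1/\Delta_j$.

We claim that $\mu(\varphi_{i,j})\le\Delta_j^{-a^2}$ for all $j\le J$. This holds for $j=0$. If it holds for some $j<J$, then $\|\varphi_{i,j}\|_a\le\Delta_j^{-a}$, and by Markov's inequality and hypercontractivity,
\begin{equation}\label{eq:unsafe}
\mu(q_{i,j}>2/\Delta_j)\le\big(\Delta_j\|P_T\varphi_{i,j}\|_b\big)^b\le\Delta_j^{-\eta b}=\Delta_j^{-9}\enspace.
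\end{equation}
With~\eqref{eq:test} this gives $\mu(\varphi_{i,j+1})\le2\Delta_j^{-9}\le\Delta_{j+1}^{-4}$, which proves the claim.

\emph{The algorithm.} Call $\sigma$ \emph{$j$-safe} if $q_{i,j}(\sigma)\le8/\Delta_j$ for all $i$. By~\eqref{eq:unsafe}, the given sample is $(J-1)$-safe except with probability $m/\Delta_J\le1/8$. We perform phases $j=J-1,\ldots,0$.

Phase $j$ starts from a $j$-safe state $\sigma$ and runs the Moser--Tardos algorithm. Its independent variables are the rings in $[0,T]$ of each move, and the internal randomness of one $j$-test for each flaw. Its $i$-th bad event is that the $j$-trial of $f_i$ from $\sigma$ fails with this randomness. Two bad events share a variable only if the corresponding sets $V_i$ are within distance $2(2^{j+1}-1)r+1\le4\cdot2^jr$. So each shares variables with at most $kd(D+1)^{4\cdot2^jr}\le\Delta_j/32$ bad events, and Lemma~\ref{lem:mt} applies with $\theta=8/\Delta_j$. The phase outputs the state $\sigma'=X_T$ obtained from $\sigma$ with the final rings.

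If $j=0$, then $\sigma'$ is flawless. If $j\ge1$, consider the event that the $i$-th trial succeeds although $q_{i,j-1}(X_T)>8/\Delta_{j-1}$. It is determined by the variables of that trial, and by~\eqref{eq:test} its probability is at most $\mathrm{e}^{-L/2}$. By Lemma~\ref{lem:mt}, $\sigma'$ is $(j-1)$-safe except with probability $2m(8m)^{-9}$. Thus every phase starts from a safe state with probability at least $3/4$.

Finally, for $j<J$ a $j$-test involves $O(\prod_{l<j}L\Delta_l)=O(L^J\Delta_j)$ nested trials. This is polynomial in $m$, since $\Delta_j<8m$ and $J=O(\log\log(8m))$. Each draw of the rings of a move produces at most $T$ rings in expectation, and each phase started from a safe state makes at most $m$ resamplings in expectation. By Markov's inequality, stopping after a suitable polynomial number of steps loses at most $1/4$ in the probability of success.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
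Take a complete ternary tree of depth $H\ge1$ and call its leaves \emph{junctions}. Extend each junction downwards to a path with $\lceil\log_2(1/p)\rceil$ vertices in all. Take $k=\lceil\log_{3/2}(1/p)\rceil$ disjoint copies of the resulting tree, and give every vertex an independent fair bit. A vertex is \emph{live} if some downward path from it to a leaf has all its bits equal to $1$. The variable at a vertex records its bit and whether it is live. This defines $\Omega$ and $\mu$.

For each junction there is a flaw stating that it is live, and this has probability at most $p$. One further flaw states that no root is live. Above the junctions, the probability of being live changes from one level to the next by the map $x\mapsto(1-(1-x)^3)/2$. From any positive starting point its iterates converge to $(3-\sqrt5)/2>1/3$. So for large $H$ the last flaw has probability at most $(2/3)^k\le p$. The flaws have disjoint sets of variables. No state is flawless, because a live root has a live junction below it.

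The move at $v$ redraws the bit of $v$, and recomputes whether $v$ is live, provided that $v$ is a root or its parent has bit $0$. This affects the liveness of no other vertex. Each move is reversible and involves at most five variables, and each variable is involved in at most five moves. So the chain has bounded degree, and it is local if all rates are $1/(5\cdot3^5)$.

On the bits, this is the East process on a forest. On paths its spectral gap is bounded below by an absolute constant~\cite{AD}. We recall the reduction from trees to paths, which is from~\cite{CMRT}. Let $P$ be the path from the root to the first vertex with several children, let $A$ be the subtree of one of these children, and let $B$ be the rest of the tree. Averaging over the bits in $A$ commutes with the generator. So if $\varphi_2$ is this average of $\varphi$, and $\varphi_1=\varphi-\varphi_2$, then both the variance and $\Dir$ of $\varphi$ are the sums of those of $\varphi_1$ and $\varphi_2$. Now $\varphi_2$ is a function of the bits in $P\cup B$, while $\varphi_1$ has mean zero over $P\cup A$ for each setting of the bits in $B$. Hence the gap of the tree is at least the smaller of the gaps of the trees $P\cup A$ and $P\cup B$, and we conclude by induction. The $k$ trees evolve independently, so the forest has the same gap.
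\end{proof}

\section{Application to Spin Systems}\label{sec:app}

\subsection{Earlier Works and Statement of Result}

We consider three classes of measures for which log-Sobolev inequalities are known. For a discrete-time chain with transition matrix $P$, we refer to the generator $P-I$.

\begin{enumerate}[label=(\alph*)]
\item \emph{Spectrally independent spin systems.} Let $\mu$ be the Gibbs measure of a spin system on a graph of maximum degree $D$. Assume that under every feasible pinning of some of the spins, single-site updates connect the feasible states, every feasible value of a spin has probability at least $b$, and the influence matrix has largest eigenvalue at most $\eta$. Then the Glauber dynamics satisfies $\mathrm{LSI}(Cn)$ with $C=C(D,b,\eta)$, by Chen, Liu and Vigoda~\cite{CLV}; see also~\cite{BCC}. This covers, for example, the hard-core model below the uniqueness threshold, and the monomer--dimer model at any fixed activity.

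\item \emph{High-temperature Ising models.} Let $\mu(\sigma)\propto\exp(\frac12\sigma^{\mathsf T}J\sigma)$ on $\{-1,1\}^V$, where $J$ is symmetric with zero diagonal, $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\delta$, and $\sum_u|J_{uv}|\le\Lambda$ for all $v$. Bauerschmidt and Bodineau~\cite{BB} proved that $\Ent(\varphi^2)\le C(\delta)\sum_v\E_\mu(\varphi(\sigma)-\varphi(\sigma^v))^2$, where $\sigma^v$ is $\sigma$ with spin $v$ flipped.

\item \emph{Independent sets of a given size.} Let $\mu$ be uniform on the independent sets of size $s$ in a graph of maximum degree $D\ge3$. Assume that $\delta n\le s\le(1-\delta)\alpha_c(D)n$, where $\alpha_c(D)$ is the density of the hard-core model on $K_{D+1}$ at the uniqueness threshold of the $D$-regular tree. Jain, Michelen, Pham and Vuong~\cite{JMPV} proved that the down-up walk satisfies $\mathrm{LSI}(Cn)$ with $C=C(D,\delta)$. This walk tries to move a uniformly random element of the set to a uniformly random vertex.
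\end{enumerate}

Class (b) contains the Curie--Weiss example of the introduction. It also contains the Ising model on any tree of maximum degree $D$ at inverse temperature up to $(1-\delta)/(4\sqrt{D-1})$. For large $D$ this is far beyond the uniqueness threshold, which is about $1/D$, so boundary conditions can have an influence that does not decay with distance. In class (c) there is a hard constraint involving all the variables.

\begin{theorem}\label{thm:app}
Every measure in class (a), (b) or (c) has a local chain satisfying $\mathrm{LSI}(\kappa)$, where $\kappa$ depends only on $(D,b,\eta)$, $(\delta,\Lambda)$ or $(D,\delta)$, respectively. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:sym} apply to all three classes. Theorem~\ref{thm:alg} applies to class (a).
\end{theorem}

One consequence is that these models have states that look typical in \emph{every} window of a sparse family. A union bound would give the following with $\ln m$ in place of $\ln(8kd)$.

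\begin{corollary}\label{cor:typical}
Suppose that $\mu$ has a local chain satisfying $\mathrm{LSI}(\kappa)$. Let $g_1,\ldots,g_m:\Omega\to\mathbb{R}$ be $1$-Lipschitz in the Hamming distance. Suppose that each depends on at most $k$ variables and that each variable is used by at most $d$ of them. Then some $\sigma\in\Omega$ satisfies
\[
|g_i(\sigma)-\mu(g_i)|\le C(\kappa)\sqrt{k\ln(8kd)}\qquad\text{for all }i\enspace.
\]
\end{corollary}

\subsection{Applying our Framework}

\begin{proof}[Proof of Theorem~\ref{thm:app}]
In each case we give a reversible chain for which the sums in~\eqref{eq:local} and the log-Sobolev constant are bounded in terms of the stated parameters. Rescaling time then completes the proof.

(a) At rate $1$, redraw each spin from its conditional distribution. These moves have distortion $1$ and involve at most $D+1$ variables, and each variable is involved in at most $D+1$ of them. The chain has degree at most $D^2$, and its generator is $n$ times that of the Glauber dynamics.

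(b) The Glauber dynamics may read every spin at each step, so we use the factorized Metropolis rule~\cite{MKK}. At rate $1$, vertex $v$ picks a set $R$ containing each $u\ne v$ independently with probability $1-\mathrm{e}^{-2|J_{uv}|}$. It then flips its spin, unless $J_{uv}\sigma_u\sigma_v>0$ for some $u\in R$. The total flip rate is
\[
c_v(\sigma)=\exp\Big(-2\sum_u(J_{uv}\sigma_u\sigma_v)_+\Big)\ge\mathrm{e}^{-2\Lambda}\enspace,
\]
and $c_v(\sigma)/c_v(\sigma^v)=\mu(\sigma^v)/\mu(\sigma)$. So the chain is reversible and satisfies $\mathrm{LSI}(2\mathrm{e}^{2\Lambda}C(\delta))$.

We regard each pair $(v,R)$ as a move on $R+v$. Its distortion is at most $1+\mathrm{e}^{2\Lambda}$. Moreover $\E\,3^{|R|}\le\mathrm{e}^{4\Lambda}$ and $\E[3^{|R|}\one\{w\in R\}]\le6|J_{vw}|\mathrm{e}^{4\Lambda}$. Hence the sum in~\eqref{eq:local} at any variable $w$ is at most $(1+\mathrm{e}^{2\Lambda})(3+18\Lambda)\mathrm{e}^{4\Lambda}$.

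(c) The variables are the indicators of the vertices. For each pair of vertices, at rate $1/n$, exchange their values if the result is an independent set. Each move is a bijection of $\Omega$, so it has distortion $1$. It involves at most $2(D+1)$ variables, and each variable is involved in at most $(D+1)n$ moves. The generator is $s\ge\delta n$ times that of the down-up walk.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:typical}]
Let $g=\pm g_i$ depend on the variables in $V_i$, and let $\theta>0$. By reversibility we may compute $\Dir$ from the transitions that decrease $g$. A move $\alpha$ changes $g$ by at most $|S_\alpha|$, and $|S_\alpha|^2\le3^{|S_\alpha|}$. So, by~\eqref{eq:local},
\[
\Ent(\mathrm{e}^{\theta g})\le\kappa\,\Dir(\mathrm{e}^{\theta g/2})\le\frac{\kappa\theta^2}4\,\mu(\mathrm{e}^{\theta g})\sum_{\alpha:\,S_\alpha\cap V_i\ne\emptyset}r_\alpha|S_\alpha|^2\le\frac{\kappa k\theta^2}4\,\mu(\mathrm{e}^{\theta g})\enspace.
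\]
As in Herbst's argument, this says that $\theta^{-1}\ln\mu(\mathrm{e}^{\theta g})$ has derivative at most $\kappa k/4$. Integrating and applying Markov's inequality gives $\mu(|g_i-\mu(g_i)|>t)\le2\exp(-t^2/(\kappa k))$. For $t=C(\kappa)\sqrt{k\ln(8kd)}$ with $C(\kappa)$ large enough, these events satisfy the hypothesis of Corollary~\ref{cor:sym}.
\end{proof}

\end{document}
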